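# Stable Mapping Equivalence for Symbolic Sequences: Spectra under Injective Mappings Determine Each Other up to $o(N)$ Bits

Claude

*Autonomous unpublished manuscript*

**Abstract**

The spectrum of a symbolic sequence depends on the mapping used to turn symbols into numbers. We prove that, for injective mappings of a fixed finite alphabet, its information content is independent of the mapping to first order. Apply to the Fourier transform, frequency by frequency, a continuous semialgebraic operator that is constant on no line segment. The power spectrum is one example. Suppose that the output is known, with any error tending to zero, on a set of frequencies whose measure is bounded below. Then only $e^{o(N)}$ sequences of length $N$ fit the data. This is a worst-case bound with no statistical assumption, and it fails for every fixed positive error. For the full power spectrum under a real mapping, with $L^1$ error $\eta$, we obtain the bound $\exp(CN(\eta^c+N^{-c}))$. Two such analyses therefore determine each other up to $o(N)$ bits exactly when their mappings merge the same symbols. The results give no efficient decoder and do not cover the $N$-point discrete Fourier transform.

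# I. Introduction

Fourier and correlation methods reach a DNA sequence only after each nucleotide has been replaced by a number or a vector. Many replacements are in use, and studies based on different ones have disagreed, notably on long-range correlations [2], [3]. A few pairs of mappings are known to give essentially the same spectrum [4], [5]. Wang and Schonfeld [1] asked in general when a result belongs to the symbolic data and when it is an artifact of the mapping. They call two mappings strongly equivalent if their outputs are perfectly correlated, and weakly equivalent if local extrema are preserved. For the correlation function, their analysis leaves essentially only scaled rotations.

These notions compare the shapes of two outputs. They leave open whether one mapping can reveal something about a sequence that another has destroyed. To decide this, one must know how many sequences can share an output.

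For the power spectrum this is a question of phase retrieval. An unrestricted scalar signal can share its spectrum with exponentially many others [6], and phase retrieval is unstable in infinite dimensions [7]. A vector-valued signal generally shares its spectrum with a continuum of others. For scalar sequences over a restricted alphabet, exact ambiguities are governed by polynomial factorization [8], [10], and for $0/1$ sequences there are only polynomially many [9]. The periodic problem for generic alphabets is studied in [11]. Kogler [12] recently proved that all but an exponentially small fraction of the $0/1$ sequences that begin and end with $1$ are determined, up to reversal, by their correlation function.

These finite-alphabet results use exact arithmetic identities, which a small error destroys. To our knowledge, no worst-case subexponential bound was known under an arbitrary vanishing error, even for the full power spectrum of a binary sequence. We prove such a bound for every mapping, every band of positive measure, and a large class of nonlinear operators.

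The proof splits an exponentially large family of sequences into clusters. The directions in which a cluster extends form a module over the ring of power series. Integrality leaves few possibilities for these modules, so many clusters are parallel. A level set without line segments cannot contain such an arrangement.

Three ingredients are borrowed. Integer determinants are used in the spirit of Bombieri and Pila [13]; see [14] for a power series version. Obtaining concentration by reweighting a measure is close to Austin [15]. Lemma 2 is a form of the perceptron mistake bound [16].

Section II states the counting theorems and classifies mappings. Section III develops the algebraic model. Section IV treats genomic examples, and Section V concludes. The two long proofs are in the Appendix.

# II. Information Equivalence for Symbolic Sequences

Let $\mathcal A$ be a finite alphabet and $f:\mathcal A\to\mathbb C^d$ a mapping. A sequence $a\in\mathcal A^N$ gives the *numerical sequence* $x_j=f(a_j)$, with Fourier transform
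$$\hat x(\omega)=N^{-1/2}\sum_{j=0}^{N-1}x_je^{\mathrm ij\omega}.$$
Circles carry the uniform probability measure, $|\cdot|$ is the Euclidean norm on vectors, and logarithms are natural.

### *A. General Operators*

*Definition 1:* An operator $\Phi:\mathbb C^d\to\mathbb R^{d'}$ is *admissible* if it is continuous, semialgebraic, and constant on no nondegenerate real line segment. Its *output* is the function $\omega\mapsto\Phi(\hat x(\omega))$.

Semialgebraic means that the graph of $\Phi$ is determined by the signs of finitely many real polynomials. Examples are the power spectrum $|u|^2$, the amplitude $|u|$, and every real polynomial in $\operatorname{Re}u,\operatorname{Im}u$ that tends to infinity with $|u|$.

On a measurable set $\Omega$ of frequencies, we compare outputs by
$$\operatorname{dist}_\Omega(S,S')=\int_\Omega\min(1,|S-S'|).$$
This distance permits arbitrary errors on a small set of frequencies.

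*Theorem 1:* Fix a mapping $f$, an admissible operator $\Phi$, and $\delta,\beta>0$. There are $\eta>0$ and $N_0$ with the following property. For every $N\ge N_0$, every $\Omega$ of measure at least $\beta$, and every measurable $S$, at most $e^{\delta N}$ numerical sequences $x$ of length $N$ satisfy
$$\operatorname{dist}_\Omega(\Phi(\hat x),S)\le\eta. \tag{1}$$

The proof is in Appendix A. In particular, for every random source, an observation satisfying (1) leaves $x$ with conditional entropy at most $\delta N$.

### *B. The Power Spectrum and the Correlation Function*

For the power spectrum we have polynomial rates, uniformly in the mapping.

*Theorem 2:* Let $f:\mathcal A\to\mathbb R^d$ take $q\ge2$ distinct values, at mutual distances at least $\Delta>0$. There are $C,c>0$, depending only on $q$, such that for all $N$, all $\eta\ge0$ and all measurable $S$, the number of numerical sequences with $\int\big||\hat x|^2-S\big|\le\eta\Delta^2$ is at most
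$$\exp\Big(CN\big(\eta^c+N^{-1/(2q+4)}\big)\Big).$$

The proof is in Appendix B. The Fourier coefficients of $|\hat x|^2$ are the correlations $r_l=\frac1N\sum_jx_j^Tx_{j-l}$, with $x$ extended by zero. By Parseval's identity, the same bound holds when $(r_l)$ is known with $\ell^2$ error $\eta\Delta^2$. Thus any error of $o(N^{-1/2})$ per lag leaves $e^{o(N)}$ candidates.

The requirement that the error vanish is necessary, and Theorem 2 cannot be improved beyond a power of $\eta$.

*Proposition 1:* Let $f$ be nonconstant, $\Phi$ admissible and $0<\eta\le1$. There is $\theta>0$ such that (1) has at least $2^{\lfloor\theta N\rfloor}$ solutions whenever $S$ is the output of a sequence. In the setting of Theorem 2, the same holds with $\theta=c_f\eta^2$.

*Proof:* Let $K=\max|f|$, and obtain $y$ from $x$ by changing the first $\lfloor\theta N\rfloor$ symbols arbitrarily. Then $\|\hat x\|_2,\|\hat y\|_2\le K$ and $\|\hat x-\hat y\|_2\le2K\sqrt\theta$. The first claim follows from Chebyshev's inequality and the uniform continuity of $\Phi$ on bounded sets. For the second, the Cauchy–Schwarz inequality gives $\int\big||\hat x|^2-|\hat y|^2\big|\le4K^2\sqrt\theta$. ■

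### *C. Classification of Mappings*

*Definition 2:* An *analysis* consists of a mapping, an admissible operator and a set $\Omega$ of positive measure, to which the output is restricted. One analysis *determines* another if, for every $\delta>0$, there is $\eta>0$ such that the following holds for all large $N$. Each $a\in\mathcal A^N$ can be given one of at most $e^{\delta N}$ tags, so that its tag and any function within distance $\eta$ of its first output determine its second output exactly. Two analyses are *information equivalent* if each determines the other.

*Theorem 3:* An analysis with mapping $f$ determines an analysis with mapping $g$ if and only if $f(b)=f(b')$ implies $g(b)=g(b')$. Hence the equivalence classes correspond to the partitions of $\mathcal A$, regardless of dimension, operator and band. All injective mappings lie in one class.

*Proof:* Suppose the implication holds. Join two numerical sequences for $f$ when their outputs are within $2\eta$. For small $\eta$ and large $N$, Theorem 1 bounds every closed neighborhood in this graph by $e^{\delta N}$. A greedy coloring therefore uses at most $e^{\delta N}$ colors. Take the color as the tag. Together with the approximate output, it determines $f(a)$ and hence $g(a)$.

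Conversely, suppose $f(b)=f(b')$ and $g(b)\ne g(b')$. The $2^N$ sequences over $\{b,b'\}$ have the same first output. By Theorem 1 they have at least $2^Ne^{-\delta N}$ distinct second outputs. This exceeds the number of tags when $\delta<\frac12\log2$. ■

# III. An Algebraic Model for Families of Symbolic Sequences

### *A. Lattices over Power Series*

Replacing $\mathcal A$ by $f(\mathcal A)$, we assume that $f$ is injective and $|\mathcal A|=q\ge2$. Put $D=2q$ and $L=2DN$. Let $\mathbf e_b$ denote the standard basis vectors. We encode $a$ by $z=(u,u^*)\in\mathbb Z[t]^D$, where
$$u=\sum_j\mathbf e_{a_j}t^j,\qquad u^*=\sum_j\mathbf e_{a_j}t^{N-1-j}.$$
On the unit circle, $\int|z|^2=2N$ and $u^*=t^{N-1}\bar u$. If $T_f$ is the matrix with columns $f(b)$, then $\hat x=T_fu/\sqrt N$. In this section $n\le D+1$, and constants depend only on $q$.

Let $\mathcal O=\mathbb C[[t]]$. A *lattice* is an $\mathcal O$-module $M$ with $t^L\mathcal O^n\subset M\subset\mathcal O^n$. Write $v(M)=\dim_{\mathbb C}\mathcal O^n/M\le nL$. We use the following standard facts.

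- Vectors form a basis of $M$ exactly when they form a basis of $M/tM\cong\mathbb C^n$. In particular, every generating set contains a basis.
- For $h_1,\dots,h_n\in M$, the determinant $\det(h_1,\dots,h_n)$ is divisible by $t^{v(M)}$. Its coefficient of $t^{v(M)}$, written $[h_1,\dots,h_n]_M$, is a nonzero alternating form on $M/tM$. It is an integer on *integer vectors*, meaning elements of $\mathbb Z[t]^n$.
- If $M'\subset M$, then $t^{v(M')-v(M)}M\subset M'$.

For a finite nonempty $A\subset\mathbb Z[t]^n$, let $\Lambda(A)$ be the lattice generated by $A-A$ and $t^L\mathcal O^n$. Put $v(A)=v(\Lambda(A))$.

A *weight* is a bounded measurable matrix function $W$ on a circle $|t|=R$, where $0<R\le1$. It defines a seminorm on $M/tM$:
$$\|\xi\|_M=\inf\Big\{\operatorname*{ess\,sup}_{|t|=R}|Wh|:\ h\in\xi+tM,\ h\text{ bounded and analytic in }|t|<R\Big\}.$$
This is finite because every class contains a polynomial.

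*Lemma 1:* Suppose $\int_{|t|=R}|W(z-z')|\le D\sqrt N$ for all $z,z'\in A$, and let $0<\kappa\le\frac12$. There is a probability measure $\nu$ with support $A'\subset A$ such that, with $M=\Lambda(A')$:

1. The entropy satisfies $\log|A'|\ge H(\nu)\ge\log|A|-C\kappa N$.
2. Every nonempty $E\subset A'$ satisfies $v(E)\le v(M)+\kappa^{-1}\log(1/\nu(E))$.
3. Some $E_0\subset A'$ has $\Lambda(E_0)=M$ and $\|z-z'\|_M<\rho(\kappa)$ for all $z,z'\in E_0$. Here $\rho(\kappa)=C\sqrt{\kappa^{-1}\log(1/\kappa)}>1$.

*Proof:* Fix $z_*\in A$ and let $\psi(w)=\sqrt{1+|w|^2}$. For a probability measure $\nu$ on $A$ with mean $m_\nu$, put $w_\nu=W(m_\nu-z_*)/\sqrt N$. Then $\int\psi(w_\nu)\le1+D$. Choose $\nu$ to maximize the upper semicontinuous function
$$H(\nu)+\kappa\,v(\operatorname{supp}\nu)+\kappa N\int\psi(w_\nu).$$
Comparison with the uniform measure gives part 1.

Let $\nu'$ be $\nu$ conditioned on $E$, and write $w=w_\nu$ and $w'=w_{\nu'}$. With the real inner product, set
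$$b=\psi(w')-\psi(w)-\langle\nabla\psi(w),w'-w\rangle=\frac{\psi(w)\psi(w')-1-\langle w,w'\rangle}{\psi(w)}\ge0.$$
The measure $\nu$ is interior to the simplex on $A'$. So the derivative of $H+\kappa N\int\psi$ at $\nu$ vanishes in the direction $\nu'-\nu$. The remainder of $H$ after its linear term is minus the relative entropy, which here is $-\log(1/\nu(E))$. Maximality therefore gives
$$\kappa\big(v(E)-v(M)\big)+\kappa N\int b\le\log\frac1{\nu(E)}. \tag{2}$$
Both terms on the left are nonnegative, which proves part 2.

Since $\psi(w)^2\psi(w')^2-(1+\langle w,w'\rangle)^2\ge|w-w'|^2$, we have $|w-w'|^2\le2\psi(w)^2\psi(w')\,b$. Hence $h=m_{\nu'}-m_\nu\in M$ satisfies
$$\psi(Wh)^2\le2\psi(w)^2\psi(w')(1+Nb).$$
Let $o$ be the outer function in $|t|<R$ with boundary modulus $\psi(Wh)$ and $o(0)>0$. Then $o(0)h/o\in h+tM$, so $\|h\|_M\le o(0)=\exp\int\log\psi(Wh)$. Concavity of the logarithm and (2) give
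$$\|m_{\nu'}-m_\nu\|_M^2\le C\Big(1+\kappa^{-1}\log\frac1{\nu(E)}\Big). \tag{3}$$

A $\frac12$-net of the dual unit ball provides at most $5^{2n}$ real linear functionals $\phi$ with $\phi\le\|\cdot\|_M\le2\max_\phi\phi$. Apply (3) to each nonempty set $E=\{z:\phi(z-m_\nu)>\rho/5\}$. If the constant in $\rho=\rho(\kappa)$ is large, each has measure less than $5^{-2n}\kappa/2$.

The complement $E_0$ of their union has diameter at most $4\rho/5$, and $\nu(E_0)>1-\kappa/2\ge e^{-\kappa}$. Part 2 gives $v(E_0)<v(M)+1$, so $\Lambda(E_0)=M$. ■

### *B. Counting Lattices*

*Definition 3:* Let $\rho>1$ and $\sigma\ge1$. Take $R=1$ and $W=\operatorname{diag}(1,\dots,1,1/\sigma)$. A lattice $M$ is *$(\rho,\sigma)$-tame* if it is generated by integer vectors $\xi$ with $\|\xi\|_M<\rho$.

For this weight, the lattice in Lemma 1 is $(\rho(\kappa),\sigma)$-tame, because the remaining generators $t^L\mathbf e_i$ have seminorm at most $1$. We now show that tame lattices are rare. Put
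$$\mathcal B(T,K)=\binom{2T+\lfloor K\rfloor}{2T},$$
and recall that $\log\binom{a+b}{a}\le a\log(e(1+b/a))$.

*Lemma 2:* An unknown vector $h$ in a Hilbert space, with $\|h\|\le K_1$, is asked $T$ questions. Each question is an affine functional with Lipschitz constant at most $K_2$, determined by the previous answers. At most $\mathcal B(T,4K_1^2K_2^2)$ sequences of integer answers are possible.

*Proof:* Let $\phi_i$ and $w_i$ be the $i$th question and answer. Let $p_i$ be the point of least norm consistent with the first $i$ answers, with $p_0=0$. By Pythagoras' theorem, $\sum_i\|p_i-p_{i-1}\|^2\le K_1^2$.

Let $c_i$ be the integer nearest to $\phi_i(p_{i-1})$, with a fixed rule for ties. Then $|w_i-c_i|\le2K_2\|p_i-p_{i-1}\|$. The integer vector $(w_i-c_i)$ determines all the answers, and
$$\sum_i|w_i-c_i|\le\sum_i|w_i-c_i|^2\le4K_1^2K_2^2.$$
Counting its positive and negative parts gives the bound. ■

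*Lemma 3:*

1. There are at most $\mathcal B(n^2L,4n\sigma^2\rho^{2n})$ lattices that are $(\rho,\sigma)$-tame.
2. Let $M$ be $(\rho,1)$-tame. Let $A\subset\mathbb Z[t]^n$ lie in one coset of $M$, with $\int_{|t|=1}|z|^2\le2N$ for $z\in A$. Then $A$ meets at most $\mathcal B(nk,8\rho^{2n}N)$ cosets of $t^kM$.

*Proof:* For each tame lattice $M$, fix a basis $h_1,\dots,h_n$ of bounded analytic vectors with $|Wh_i|\le\rho$, each congruent modulo $tM$ to an integer vector.

1) We identify $M$ through the lattices $\Sigma_j=M+t^j\mathcal O^n$. They are tame, and
$$\Sigma_0=\mathcal O^n,\qquad\Sigma_{j+1}=M+t\Sigma_j,\qquad\Sigma_L=M.$$
Suppose $\Sigma_j$ is known, and let $g_1,\dots,g_n$ be its fixed basis. Ask for the $n^2$ numbers obtained from $[g_1,\dots,g_n]_{\Sigma_j}$ by replacing one $g_l$ with one $h_i$. They are integers because $tM\subset t\Sigma_j$. By Cramer's rule they determine each $h_i$ modulo $t\Sigma_j$, and hence determine $\Sigma_{j+1}$.

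The unknown $(Wh_1,\dots,Wh_n)$ has $L^2$ norm at most $\sqrt n\rho$. Each question is $\sigma$ times a Fourier coefficient of $\det(Wg_1,\dots,Wh_i,\dots,Wg_n)$. By Hadamard's inequality its Lipschitz constant is at most $\sigma\rho^{n-1}$. Apply Lemma 2.

2) The unknown is now $z\in A$. Suppose its coset modulo $t^jM$ is known, and take a fixed representative $z'\in A$ of that coset. Ask for the $n$ integers obtained from $[h_1,\dots,h_n]_M$ by replacing one $h_i$ with $t^{-j}(z-z')$. They determine $z$ modulo $t^{j+1}M$. Each is a Fourier coefficient of $\det(h_1,\dots,z-z',\dots,h_n)$, so it is affine in $z$ with Lipschitz constant at most $\rho^{n-1}$. Apply Lemma 2 to the questions for $0\le j<k$. ■

# IV. Applications and Examples in Genomic Signal Processing

Let $\mathcal A=\{\mathtt A,\mathtt T,\mathtt G,\mathtt C\}$. The experiments in [1] compare the Voss mapping onto the standard basis of $\mathbb R^4$ with the planar mapping
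$$\mathtt A\mapsto(-1,0),\quad\mathtt T\mapsto(1,0),\quad\mathtt G\mapsto(0,1),\quad\mathtt C\mapsto(0,-1).$$
They find that the two outputs become less alike as $N$ grows. By Theorem 3 the two power spectra are nevertheless information equivalent. Both are also equivalent to the spectrum under the scalar mapping onto $\{0,1,2,3\}$.

The purine–pyrimidine rule is strictly weaker, because it merges nucleotides. Its low dimension plays no role. There are exactly $15$ classes for DNA, one for each partition of the four nucleotides.

The band is also immaterial. Under injective mappings, a fixed interval around $\omega=0$, where long-range correlations are studied, is information equivalent to a fixed interval around the codon frequency $2\pi/3$.

Some ambiguity remains even with exact data. A Golay pair consists of two $\pm1$ sequences whose power spectra have a constant sum. For $m\ge2$ there are at least $2^mm!$ such pairs of length $2^m$ [17]. Write the first member in the letters $\mathtt A,\mathtt C$, write the second in $\mathtt G,\mathtt T$, and concatenate. The four vectors $\mathbf e_{\mathtt A}\pm\mathbf e_{\mathtt C}$ and $\mathbf e_{\mathtt G}\pm\mathbf e_{\mathtt T}$ are orthogonal, so all these sequences have the same Voss spectrum. The bound in Theorem 2 therefore cannot be made polynomial in $N$, even for $\eta=0$.

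# V. Conclusion

Under an admissible operator, the only way for a mapping to lose a positive fraction of the information in a sequence is to merge symbols. This remains true on any band of positive measure and under any vanishing error.

The results concern unsmoothed outputs. A summary such as a fitted exponent or a peak location can still depend on the mapping. Theorem 1 gives no explicit value of $\eta$, and the decoder in Theorem 3 is an exhaustive search. We do not know whether the same bound holds for the circular correlation, which samples the spectrum at only $N$ frequencies.

# Appendix

### *A. Proof of Theorem 1*

We need two elementary lemmas.

*Lemma 4:* For admissible $\Phi$ there is $m\ge1$ with the following property. For every real affine subspace $V\subset\mathbb C^d$ of positive dimension and every value $c$, some real polynomial of degree at most $m$ vanishes on $V\cap\Phi^{-1}(c)$ but not on all of $V$.

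*Proof:* Let the graph of $\Phi$ be determined by the signs of polynomials $P_i$. Let $P$ be the product of those $P_i(\cdot,c)$ that do not vanish identically on $V$. Suppose $P(u)\ne0$ for some $u\in V\cap\Phi^{-1}(c)$. Then all the signs are constant near $u$ in $V$, so $\Phi$ is constant on a segment, which is excluded. ■

*Lemma 5:* Let $(y_s)$ be a finite nonempty family in $\mathbb C^n$, with partitions of its index set at levels $1,\dots,m$. Suppose each part has a distinguished basis of $\mathbb C^n$ made of differences of its own points. Assume that, in the basis of any part of level $j$:

- every difference within any part of level $j$ has $\ell^1$ norm at most $K$;
- every difference within any part of lower level has $\ell^1$ norm at most $\varepsilon$.

If $K\ge1$ and $m\varepsilon(8K)^m\le1$, then no nonzero polynomial of degree at most $m$ vanishes at all the $y_s$.

*Proof:* Let $B_j$ be the absolutely convex hull of the differences within parts of level $j$. Then $B_i\subset\varepsilon B_j$ for $i<j$. Suppose $P$ has degree at most $m$ and vanishes at all the $y_s$. Put
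$$\mu_j=\max\{|\partial_{u_1}\cdots\partial_{u_j}P(y_s)|:\ u_i\in B_i,\ \text{all }s\},\qquad\mu_0=0.$$
Let $g=\partial_{u_1}\cdots\partial_{u_{j-1}}P$ with $u_i\in B_i$. Let $u=y_{s'}-y_s$, where $s,s'$ lie in one part of level $j$. Taylor's formula gives $|\partial_ug(y_s)|\le2\mu_{j-1}+\varepsilon\sum_{i>j}\mu_i$. Each basis vector of this part is a difference of two such $u$. Hence
$$\mu_j\le2K\Big(2\mu_{j-1}+\varepsilon\sum_{i>j}\mu_i\Big).$$
So $\mu=\max_j\mu_j(8K)^{-j}$ satisfies $\mu\le\mu/2+\mu/4$. Thus $\mu=0$, and since each $B_j$ spans $\mathbb C^n$, we get $P=0$. ■

Suppose Theorem 1 fails for some $f,\Phi,\delta,\beta$. Then, along a sequence with $N\to\infty$ and $0<\eta\to0$, there are sets $F$ of more than $e^{\delta N}$ encoded sequences satisfying (1).

Constants $C$ may depend on $f,\Phi,\delta,\beta$. We choose $\alpha>0$ small in terms of these, then $\lambda>0$ small in terms of $\alpha$ as well, and then $N$ large. Take $m$ from Lemma 4, and set
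$$k=\lceil\alpha N\rceil,\qquad J=\lceil\lambda N\rceil,\qquad R=e^{-10/J},\qquad\rho=\rho(\alpha^3).$$

**Step 1: Frequency windows.** For $1\le l\le J$, let $t_l(\zeta)=\exp((2\pi\mathrm il-\zeta)/J)$. As $\tau$ ranges over $[-\pi,\pi]$, the points $t_l(\mathrm i\tau)$ and $t_l(10+\mathrm i\tau)$ trace arcs $I_l$ and $I_l'$. These arcs tile the circles of radius $1$ and $R$. We call the index $l$ a *window*.

Let $\Pi_z$ be the Poisson integral of $|z|^2/N$, and put $p_l=\lceil\Pi_z(t_l(10))\rceil$. The mean of $\Pi_z$ on $|t|=R$ is $2$. Harnack's inequality in the half-plane $\operatorname{Re}\zeta>0$ then gives $\sum_lp_l\le CJ$.

Call $l$ *accurate* for $z$ if $\Omega\cap I_l$ has measure at least $\beta/(2J)$ and contributes at most $\sqrt\eta/J$ to the integral in (1). At least $\beta J/3$ windows are accurate.

There are at most $C^J$ possibilities for $(p_l)$ and the set of accurate windows. Passing to a subset with $|F|\ge e^{\delta N/2}$, we assume that both are the same for all $z\in F$. At least $\beta J/4$ accurate windows have $p_l\le C$. Call them *usable*.

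Let $\xi_1,\dots,\xi_n$ be differences of points of $F$, restricted to $n$ coordinates, and suppose $t^w$ divides their determinant. Then
$$|\det(\xi_1,\dots,\xi_n)(t)|\le|t|^w(C_0p_lN)^{n/2}\qquad\text{for }t=t_l(\zeta),\ |\zeta-10|\le9. \tag{4}$$
Indeed, $\log|t^{-w}\det|$ is subharmonic, so it is at most the Poisson integral of $\sum_i\log|\xi_i|$. Concavity of the logarithm and Harnack's inequality give (4).

In usable windows, the entire functions $N^{-1/2}z(t_l(\zeta))$ are locally bounded, uniformly in $N$. To see this, use $|z|^2\le N\Pi_z$ in the disc and $|z(t)|=|t|^{N-1}|z(1/\bar t)|$ outside it. On each bounded set, Harnack's inequality gives a bound $O(|\operatorname{Re}\zeta|^{-1/2})$ independent of $N$. This bound is locally integrable, so the area mean value inequality applies.

**Step 2: Dimension.** Put $\gamma=\delta/(2D)$. Let $n\ge1$ be least such that some subset of $F$ with at least $e^{n\gamma N}$ points has affine dimension at most $n$ over $\mathbb C(t)$. Then $n\le D$. Replace $F$ by this subset.

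Every $A\subset F$ with $|A|>e^{(n-1)\gamma N}$ now has dimension exactly $n$; we say that it *spans*. Choose $n$ coordinates onto which the affine hull of $F$ projects bijectively. In Steps 3 and 5 we identify $F$ with this projection.

If $A$ spans, some determinant of differences is a nonzero polynomial of degree less than $L$. Consequently
$$t^L\mathcal O^n\subset t\Lambda(A). \tag{5}$$

**Step 3: Parallel clusters at $m$ scales.** Let $A$ lie in a coset of a lattice $M$. Call $l$ *good* for $(A,M)$ if some $n$ differences of points of $A$ satisfy
$$|\det(\xi_1,\dots,\xi_n)(t)|\ge e^{-\alpha^{3/2}/\lambda}\,|t|^{v(M)}(C_0p_lN)^{n/2}\quad\text{for some }t\in I_l'. \tag{6}$$

A *$j$-tree* is a nonempty subset of $F$ with nested partitions at levels $0,\dots,j$. Level $0$ consists of singletons, and level $j$ has one part. The tree also has a *type* $(M_1,\dots,M_j,\mathcal G)$, where the $M_i$ are $(\rho,1)$-tame lattices and $\mathcal G$ omits at most $jC_1\sqrt\alpha J$ windows. For $1\le i\le j$ we require:

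- each part of level $i$ lies in a coset of $M_i$, and every $l\in\mathcal G$ is good for that part and $M_i$;
- each part of level $i-1$ lies in a coset of $t^kM_i$.

The essential feature is that all parts of one level use the same lattice.

*Claim.* Let $\theta_j=\exp((n-1+j/m)\gamma N)$ for $0\le j\le m$. Every $A\subset F$ with $|A|\ge\theta_j$ contains a $j$-tree. For $j\ge1$, the tree can be chosen with at least $|A|e^{-C\alpha N}$ points.

For $j=0$, take one point. Let $j\ge1$, and choose a nonempty $A_1\subset A$ maximizing $\log|A_1|+\alpha v(A_1)$. Then $|A_1|\ge|A|e^{-C\alpha N}$. Apply Lemma 1 to $A_1$, with the identity weight on the unit circle and $\kappa=\alpha^3$. This gives $A_2\subset A_1$ with $|A_2|\ge|A_1|e^{-C\alpha^3N}$, such that $M=\Lambda(A_2)$ is $(\rho,1)$-tame.

By Lemma 3, the cosets of $t^kM$ split $A_2$ into at most $e^{C\alpha\log(1/\alpha)N}$ cells. From each cell, remove $(j-1)$-trees until fewer than $\theta_{j-1}$ points remain. For small $\alpha$, the removed trees cover at least half of $A_2$.

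Also by Lemma 3, there are at most $N^{O_\alpha(1)}2^J\le\frac12e^{\alpha^3N}$ types. So the removed trees of some one type have a union $A_3$ with $|A_3|\ge|A_2|e^{-\alpha^3N}$. This set spans. It remains to show that most windows are good for $(A_3,M)$.

For $|t|=R$, let $U(t)$ be a matrix of $n$ differences of points of $A_3$, evaluated at $t$, whose determinant has the largest modulus $V(t)$. Break ties by a fixed order. We have $V>0$, since $R$ is transcendental and a nonzero integer polynomial has no root of transcendental modulus. Thus $W=\sqrt N\,U^{-1}$ is a weight. By Cramer's rule, $|W(z-z')|\le\sqrt{nN}$ for $z,z'\in A_3$.

Lemma 1, with this weight and $\kappa=\alpha^3$, gives $A_4\subset A_3$ with $|A_4|\ge|A_1|e^{-C\alpha^3N}$. Hence $A_4$ spans. The maximality of $A_1$ gives
$$v(A_4)\le v(A_1)+C\alpha^2N\le v(M)+C\alpha^2N.$$
By (5) and part 3 of Lemma 1, $\Lambda(A_4)$ has a basis $h_1,\dots,h_n$ with $|Wh_i|\le\rho$, congruent modulo $t\Lambda(A_4)$ to integer vectors. The lowest term of $\det(h_1,\dots,h_n)$ is a nonzero integer times $t^{v(A_4)}$. Jensen's formula yields
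$$v(A_4)\log R\le\int_{|t|=R}\log|\det(h_1,\dots,h_n)|\le\int_{|t|=R}\log\big(\rho^nN^{-n/2}V\big).$$

Consider the function equal to $\log\big(R^{v(M)}(C_0p_lN)^{n/2}/V\big)$ on each $I_l'$. It is nonnegative by (4). By the last two displays, its mean is at most
$$C\alpha^2/\lambda+n\log\rho+C\le C_1\alpha^2/\lambda$$
for small $\lambda$. So at most $C_1\sqrt\alpha J$ windows fail (6). Remove them from the set $\mathcal G$ of the common type, and put $M_j=M$. Then $A_3$ is a $j$-tree, which proves the claim.

We fix an $m$-tree $A\subset F$ with $|A|\ge e^{\gamma N/2}$.

**Step 4: A difference that the mapping detects.** Here we use all $D$ coordinates. Put $T(u,u^*)=(T_fu,\overline{T_f}u^*)$ and
$$Y(t)=1+\max_{z,z'\in A}|T(z-z')(t)|.$$
Apply Lemma 1 to $A$, with $W=\sqrt N\,T/Y$ on $|t|=R$ and $\kappa=\alpha^3$. The support has at least two points. Hence the least order of vanishing at $t=0$ in its lattice is some $j<N$, attained by a difference $\xi$ of points of $E_0$.

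The coefficient of $t^j$ in $\xi$ is a nonzero pair of differences of standard basis vectors. Its image under $T$ has norm at least $\Delta=\min_{b\ne b'}|f(b)-f(b')|>0$. Choose a representative $h$ of the class of $\xi$ with $|Wh|\le\rho$. It has the same lowest term as $\xi$, so subharmonicity gives
$$\log\Delta-10/\lambda\le\int_{|t|=R}\log|Th|\le\int_{|t|=R}\log(\rho Y/\sqrt N).$$
Also $Y\le C\sqrt{p_lN}$ on $I_l'$. By Markov's inequality, all but $\alpha J$ of the arcs $I_l'$ contain a point with $Y\ge c'\sqrt N$, where $c'>0$ is independent of $N$.

For small $\alpha$, we can therefore fix a usable window $l\in\mathcal G$ and points $z_1,z_2\in A$ with
$$\max_{I_l'}|T(z_1-z_2)|\ge c'\sqrt N/2. \tag{7}$$

**Step 5: A finite configuration.** Start from $\{z_1,z_2\}$. For $j=m,\dots,1$ in turn, and for each part of level $j$ meeting the current set, add the at most $2n$ points that witness (6) for this part. The resulting family $(z_s)$ has at most $2(2n+1)^m$ points. It contains the witnesses of every part of positive level that it meets.

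For each such part, of level $j$, consider
$$\log\frac{|t|^{v(M_j)}(C_0p_lN)^{n/2}}{|\det(\xi_1,\dots,\xi_n)(t)|},\qquad t=t_l(\zeta).$$
This function is nonnegative and superharmonic on $|\zeta-10|<9$. By (6) it is at most $\alpha^{3/2}/\lambda$ at some point within distance $\pi$ of $10$. The disc of radius $5$ about that point contains the disc $|\zeta-10|\le1$. So its average on the latter disc is at most $25\alpha^{3/2}/\lambda$.

Summing over the parts, we find $\zeta_*$ with $|\zeta_*-10|\le1$ at which all these functions are at most $C\alpha^{3/2}/\lambda$. Put $y_s=N^{-1/2}z_s(t_l(\zeta_*))$. The witnesses give bases whose determinants are bounded away from zero independently of $N$.

Replace one vector of a basis of level $j$ by a difference within any part of level $j$. The determinant remains divisible by $t^{v(M_j)}$. For a difference within a part of lower level, it is divisible by $t^{v(M_j)+k}$. By Cramer's rule and (4), the hypotheses of Lemma 5 hold with
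$$K=ne^{C\alpha^{3/2}/\lambda},\qquad\varepsilon=Ke^{-8\alpha/\lambda}.$$
Here $m\varepsilon(8K)^m\le1$ once $\alpha$, and then $\lambda$, are small enough.

**Step 6: The limit.** Pass to a subsequence on which $n$, the chosen coordinates and the partitions of the configuration are fixed. We may also assume that $\zeta_*$ converges. By Step 1 and Montel's theorem, we may assume that $N^{-1/2}z_s(t_l(\zeta))$ converges locally uniformly to an entire function $Z_s:\mathbb C\to\mathbb C^D$.

The hypotheses of Lemma 5 pass to the limit. So the matrix of monomials of degree at most $m$, evaluated at the projected points $Z_s(\zeta)$, has full column rank at $\zeta=\lim\zeta_*$. By analyticity, it has full rank outside a discrete set. Moreover, all $(n+1)$-minors of differences of the $Z_s$ vanish identically by Step 2. Thus, outside that discrete set, the affine hull of the $Z_s(\zeta)$ projects bijectively onto $\mathbb C^n$. Together with (7), this gives two properties outside a discrete set of $\zeta$:

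(a) A polynomial of degree at most $m$ that vanishes at all the $Z_s(\zeta)$ vanishes on their complex affine hull.

(b) $T(Z_1(\zeta)-Z_2(\zeta))\ne0$.

The window $l$ is accurate. Hence, on a subset of $I_l$ of relative measure at least $\beta/2-C\eta^{1/4}$, the outputs of all the $z_s$ are within $\eta^{1/4}$ of $S$. We can therefore choose such a point $t_l(\mathrm i\tau_N)$ with $\mathrm i\tau_N$ bounded away from the exceptional set. Along a further subsequence, $\tau_N\to\tau$ and
$$Z_s(\mathrm i\tau)=(X_s,c\bar X_s),$$
where $|c|=1$ and $c$ does not depend on $s$. By continuity, all the values $\Phi(T_fX_s)$ are equal.

By (b), the real affine hull of the points $T_fX_s$ has positive dimension. Lemma 4 gives a polynomial $P$ of degree at most $m$ that vanishes at these points but not on their hull. However, $P(T_fX)$ is a polynomial of degree at most $m$ in $(X,c\bar X)$. By (a), it vanishes at every real affine combination of the $X_s$. This is a contradiction. ■

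### *B. Proof of Theorem 2*

Constants here depend only on $q$. We first treat integer forms, by adjoining the value of the form as an extra coordinate.

*Lemma 6:* Let $Q$ be a quadratic form in $D$ variables with integer coefficients, and let $F$ be a nonempty set of encoded sequences. Suppose that, for all distinct $z,z'\in F$, the polynomial $Q(z-z')$ is nonzero and $\int_{|t|=1}|Q(z)-Q(z')|\le\eta N$. Then
$$\log|F|\le CN\max(\eta^2,1/N)^{1/(D+4)}.$$

*Proof:* Write $|F|=e^{\delta N}$. We may assume $0<\delta\le\log q$. Let $\kappa=\delta/C_2$, with $C_2$ so large that $\kappa\le\frac12$ and the entropy loss in Lemma 1 is at most $\delta N/8$. Put $\ell=\log(1/\kappa)$ and $\rho=\rho(\kappa)$.

Suppose, for a contradiction, that $\max(\eta^2,1/N)\le\varepsilon\kappa^{D+4}$ for a sufficiently small constant $\varepsilon$. Define $\sigma\ge1$ by $\sigma^2=\varepsilon\kappa^{D+4}N$.

Apply Lemma 1 to $F$ with the identity weight on the unit circle. We obtain $\nu$ and a $(\rho,1)$-tame lattice $M$. Let $k=\lfloor c_2\kappa N/\ell\rfloor$, where the small constant $c_2$ is chosen before $\varepsilon$. By Lemma 3, the cosets of $t^kM$ split the support of $\nu$ into at most $e^{\delta N/4}$ cells.

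Lift each $z$ to $(z,Q(z))\in\mathbb Z[t]^{D+1}$. Since $\eta N/\sigma\le\sqrt N$, Lemma 1 applies to lifted sets with the weight of Definition 3. Every set of at least $e^{\delta N/4}$ points thus contains a *piece*: a subset of at least two points whose lift has a $(\rho,\sigma)$-tame lattice.

Remove pieces from each cell until fewer than $e^{\delta N/4}$ points remain in it. The total remainder $U$ has at most $e^{\delta N/2}$ points, so
$$\tfrac78\delta N\le H(\nu)\le\log2+\delta N\big(1-\tfrac12\nu(U)\big).$$
Hence $\nu(U)\le\frac12$.

By Lemma 3, the number of lattices of lifted pieces is at most $\mathcal N=\mathcal B((D+1)^2L,K)$, where $K\le C\varepsilon\kappa^3\ell^{D+1}N$. Therefore
$$\log\mathcal N\le CK^{3/4}N^{1/4}\le C\varepsilon^{3/4}\kappa^2N/\ell.$$
For small $\varepsilon$ this gives $\kappa^{-1}\log(2\mathcal N)\le k-1$.

Some lattice $\widetilde M$ belongs to pieces whose union $F'$ has $\nu(F')\ge1/(2\mathcal N)$. Part 2 of Lemma 1 then gives $t^{k-1}M\subset\Lambda(F')$. Let $M'$ be the projection of $\widetilde M$ to the first $D$ coordinates. It equals $\Lambda(A)$ for each piece $A\subset F'$. Since a piece lies in one cell,
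$$M'\subset t^kM+t^L\mathcal O^D\subset t\Lambda(F')+t^L\mathcal O^D. \tag{8}$$

Let $B(h,h')=Q(h+h')-Q(h)-Q(h')$, and let $t^s\mathcal O$ be the ideal generated by $B(M',M')$. For distinct $z,z'$ in a piece, $Q(z-z')$ is a nonzero polynomial of degree at most $2N-2$. Hence $s<L$.

For $z\in F'$ and $(h,y)\in\widetilde M$, we claim that
$$y\equiv B(z,h)\pmod{t^s}.$$
It is enough to check generators. For $(z'-z,Q(z')-Q(z))$, with $z'$ in the piece of $z$, the two sides differ by $Q(z'-z)\in t^s\mathcal O$. For multiples of $t^L$, both sides vanish.

Subtracting these congruences for two points of $F'$ gives $B(\Lambda(F'),M')\subset t^s\mathcal O$. By (8), it follows that $B(M',M')\subset t^{s+1}\mathcal O$. This contradicts the definition of $s$. ■

To prove Theorem 2, scale $f$ so that $\Delta=1$. Let $G=T_f^TT_f$ and $p=q(q+1)/2$. By Dirichlet's approximation theorem, for each integer $K\ge5$ there are an integer $1\le b\le K^p$ and a symmetric integer matrix $G'$ such that all entries of $bG-G'$ have modulus at most $1/K$. Put $Q(u,u^*)=u^TG'u^*$.

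For distinct sequences $a,a'$, the coefficient of $t^{N-1}$ in $Q(z-z')$ is
$$\sum_j(\mathbf e_{a_j}-\mathbf e_{a'_j})^TG'(\mathbf e_{a_j}-\mathbf e_{a'_j}).$$
Each position where they differ contributes at least $b-4/K>0$. Hence $Q(z-z')\ne0$.

On the unit circle, $t^{1-N}Q(z)$ differs from $bN|\hat x|^2$ by at most $q|u|^2/K$. So any two sequences counted in Theorem 2 satisfy
$$\int|Q(z)-Q(z')|\le2(K^p\eta+q/K)N.$$
For $0<\eta\le5^{-p-1}$, take $K=\lceil\eta^{-1/(p+1)}\rceil$. Lemma 6 gives the theorem with $c=1/((p+1)(q+2))$. The case $\eta=0$ follows by letting $\eta\to0$, and for larger $\eta$ the trivial bound $q^N$ suffices. ■
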